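# INTEGRATED CROSS-VALIDATION AND THE SPARSEST WINDOW OF THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated cross-validation selects the bandwidth $h$ of the local linear estimator by comparing, at each point, the fit based on the $k$ nearest neighbors with the fit that omits them. Its optimality theory confines $k$ to a small power of the sample size $n$, but in computations $k$ is chosen by the data from a much wider range. We determine what the joint minimizer estimates when $k\ge 3$ and both $h$ and $k/n$ lie below a bound tending slowly to zero. The design is assumed to be doubling, with an almost everywhere positive density, and the errors to have all moments. The regression function has a continuous, almost everywhere nonzero second derivative and no multiple zero.

If the design density is not bounded away from zero, the selected bandwidth asymptotically minimizes the integrated squared bias plus a variance term determined by the sparsest window alone. The ratio of its unweighted integrated square error to that of the best bandwidth then tends to infinity. For a density with one interior zero of order $\beta>0$, a power of $n$ is lost, but the maximal error is $O_P(n^{-2/(5+\beta)})$, the minimax rate at that zero. If the density is bounded away from zero, the error ratio stays bounded. For the uniform design and the Epanechnikov kernel, the selected bandwidth is asymptotically about 1.05 times the optimal one.

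*Mathematics Subject Classification*: Primary 62G08; secondary 62G20.

*Key words and phrases*: bandwidth selection, degenerate design, doubling measure, integrated cross-validation, local linear estimator, nearest neighbors.

## 1. Introduction

The classical theory of cross-validation in kernel regression concerns the integrated square error weighted by the design density; see Härdle and Marron (1985). This loss pays little attention to sparse parts of the design. Chang, Deng, Lin, and Chu (2005) therefore proposed integrated cross-validation (ICV), which is aimed at the unweighted integrated square error (UISE). The ICV function is the integrated squared difference between two local linear fits. One uses the $k$ nearest neighbors of the point of estimation, and the other uses the remaining data in a window of half-width $h$. Their theorem asserts asymptotic optimality for the UISE when the design density is Lipschitz continuous and bounded away from zero, and $k$ has order $n^\rho$ with $\rho$ small.

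Their computations, however, minimize ICV jointly over $h$ and all $k\le n/5$, and the method is intended for sparse designs. They observe that it tends to give larger bandwidths than ordinary cross-validation. This raises a question of which we know no analysis: what does ICV estimate when the data choose $k$?

We show that the answer is governed by the least probability $p(h)$ of a window of half-width $h$. The ICV function contains the variance of the nearest neighbor fit, which has order $1/k$ and pushes $k$ upward. On the other hand, deleting $k$ neighbors must not empty any window, so $k$ cannot much exceed $np(h)$. Under the assumptions of Section 3, which allow the design density to be discontinuous or unbounded, this constraint is asymptotically binding whenever the density is not bounded away from zero. ICV then asymptotically minimizes
$$\frac{h^4}{4}\Big\{\int u^2K(u)du\Big\}^2\int_0^1 m''(x)^2dx+\frac{2\sigma^2\int K^2(u)du}{np(h)},$$
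where $m$ is the regression function, $\sigma^2$ the error variance, and $K$ the kernel. The bias is integrated over the whole interval, while the variance is charged at the sparsest window. As a result, ICV loses even rate optimality for the UISE, and finds instead the order of bandwidth appropriate to the point where estimation is hardest. For densities bounded away from zero and having limits at the end points, we obtain the limiting constants.

Several earlier ideas are related. The deletion of a block of neighbors was studied for dependent errors by Chu and Marron (1991). Minimizing the distance between two estimators is the principle of Tikhonov's quasi-optimality rule, for which Bauer and Reiß (2008) proved average case rate optimality in a sequence model. The minimax rate at a zero of the design density is due to Hall, Marron, Neumann, and Titterington (1997). Gaïffas (2005) extended it, and our equation (3.1) is his balance equation applied at the worst location. Schmidt-Hieber and Zamolodtchikov (2024) showed that Lipschitz least squares adapts locally to doubling designs. The estimation rates below are thus known. Our contribution is to identify the bandwidth that ICV selects.

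Section 2 formulates the selector, and Section 3 states the results. Section 4 evaluates them for two designs used by Chang et al. (2005). The proofs are in Section 5.

## 2. Regression Settings and the Bandwidth Selector

We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
The $X_i$ are independent, with distribution $P$ and density $f$ on $[0,1]$. The errors are independent of the design.

For $x\in[0,1]$, $t>0$, and an integer $j\ge0$, delete the $j$ design points nearest to $x$, breaking ties by index. Put $z_i=(X_i-x)/t$. Let $K_i=K(z_i)$ for retained points and $K_i=0$ for deleted points. The local linear fit is
$$F(x;t,j)=\sum_iw_iY_i,\qquad w_i=\frac{K_i(S_2-S_1z_i)}{S_0S_2-S_1^2},\qquad S_l=\sum_iK_iz_i^l. \tag{2.2}$$
As in Chang et al. (2005), the fit is 0 if the denominator vanishes. Let $\varphi_k(x)$ be the distance from $x$ to its $k$th nearest design point, and define
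$$\hat m(x;h)=F(x;h,0),\qquad \hat m_k(x;h)=F(x;h,k),\qquad \hat Y_k(x)=F(x;\varphi_k(x),0).$$
The UISE and the ICV function are
$$d_U(h)=\int_0^1\{\hat m(x;h)-m(x)\}^2dx,\qquad ICV(h,k)=\int_0^1\{\hat m_k(x;h)-\hat Y_k(x)\}^2dx.$$

Let $(\hat h,\hat k)$ be any minimizer of $ICV(h,k)$ over
$$0<h\le\delta_n,\qquad 3\le k\le n\delta_n, \tag{2.3}$$
and let $h_U$ minimize $d_U(h)$ over $0<h\le\delta_n$. These minimizers exist, since both functions are continuous in $h$ and constant for small $h$. The values $k=1,2$ are excluded because $K(\pm1)=0$ makes $\hat Y_1$ and $\hat Y_2$ identically zero.

The results involve the kernel with its center removed. For $0\le\theta<1$, put
$$\mu(\theta)=\frac{\int_{|u|>\theta}u^2K(u)du}{\int_{|u|>\theta}K(u)du},\qquad R(\theta)=\frac{\int_{|u|>\theta}K^2(u)du}{\{\int_{|u|>\theta}K(u)du\}^2},$$
$$\Delta(\theta)=\mu(\theta)-\theta^2\mu(0),\qquad v(\theta)=2\sigma^2\{R(0)+\theta R(\theta)\}.$$
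For $\theta\ge1$, put $\Delta(\theta)=1-\mu(0)$ and $v(\theta)=\infty$. Then $\Delta$ is continuous, and $0<\Delta\le1$ because $\mu(0)\le\mu(\theta)\le1$. For $s\ge0$, define
$$B(s)=\frac14\int_0^1m''(x)^2\,\Delta\{s/f(x)\}^2dx,\qquad V(s)=\int_0^1v\{s/f(x)\}dx.$$
The usual bias and variance constants of the UISE are $b_1=B(0)$ and $a_1=\sigma^2R(0)\int_0^1f(x)^{-1}dx$.

## 3. Theoretical Results

Write
$$P(x,t)=P([x-t,x+t]),\qquad p(t)=\min_{0\le x\le1}P(x,t),\qquad f_*=\operatorname*{ess\,inf}_{[0,1]}f.$$
Under (B2) below, there is a unique $\tau_n>0$ such that
$$n\tau_n^4\,p(\tau_n)=1. \tag{3.1}$$
The notation $x_n\asymp y_n$ means that $x_n/y_n$ is eventually bounded away from zero and infinity, and $x_n\sim y_n$ means that $x_n/y_n\to1$. Our assumptions are the following.

**(B1)** The function $m$ has two continuous derivatives on $[0,1]$, $m''\neq0$ almost everywhere, and $m$ and $m'$ have no common zero.

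**(B2)** The density $f$ is positive almost everywhere on $[0,1]$, and the design is doubling: $P(x,2t)\le C_fP(x,t)$ for some $C_f$, all $x\in[0,1]$, and all $t>0$.

**(B3)** The errors are independent copies of a variable with mean 0, variance $\sigma^2>0$, and finite moments of every order.

**(B4)** The kernel $K$ is a symmetric Lipschitz probability density which vanishes outside $(-1,1)$. For some $\nu\ge1$, the ratio $K(u)/(1-|u|)^\nu$ is bounded away from zero and infinity on $(-1,1)$.

**(B5)** As $n\to\infty$, $\delta_n\to0$ and $\delta_n/\tau_n\to\infty$.

Every nonlinear analytic function on $[0,1]$ satisfies (B1) after the addition of any constant outside a finite set. Assumption (B2) holds whenever $f$ lies between two positive multiples of $|x-x_0|^\beta$, with $\beta>-1$. This covers all four designs simulated by Chang et al. (2005). The Epanechnikov kernel satisfies (B4). In (B5), one may take $\delta_n=1/\log n$ or any larger sequence tending to zero.

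The first theorem gives the order of the selected pair and characterizes rate optimality.

**Theorem 3.1.** *Under (2.1) and (B1)–(B5), the following hold with probability one.*

(i) *$\hat h\asymp\tau_n$, $\hat k\asymp\tau_n^{-4}$, and $\limsup\hat k/\{np(\hat h)\}\le1$.*

(ii) *$d_U(\hat h)\asymp\tau_n^4$, and $\sup_x|\hat m(x;\hat h)-m(x)|=O(n^\zeta\tau_n^2)$ for every $\zeta>0$.*

(iii) *The ratio $d_U(\hat h)/d_U(h_U)$ stays bounded if $f_*>0$, and tends to infinity if $f_*=0$.*

The second theorem identifies the target of ICV for sparse designs. Put
$$M_n(h)=b_1h^4+\frac{2\sigma^2R(0)}{np(h)}.$$

**Theorem 3.2.** *Under (2.1) and (B1)–(B5), suppose that $f_*=0$. Then, with probability one,*
$$\frac{M_n(\hat h)}{\inf_{h>0}M_n(h)}\to1,\qquad \frac{\hat k}{np(\hat h)}\to1,\qquad \frac{d_U(\hat h)}{b_1\hat h^4}\to1 .$$

To first order, then, the deleted neighbors exhaust the sparsest window, and the UISE of the final estimate consists entirely of bias.

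**Corollary 3.1.** *Assume (2.1) and (B1)–(B5). Let $\beta>0$ and $x_0\in(0,1)$. Suppose that $f(x)/|x-x_0|^\beta$ is bounded away from zero and infinity, and tends to $a_0$ as $x\to x_0$. Then, with probability one,*
$$\hat h\sim\Big\{\frac{(1+\beta)^2\sigma^2R(0)}{4a_0b_1n}\Big\}^{1/(5+\beta)},\qquad d_U(\hat h)\asymp n^{-4/(5+\beta)}.$$
*Moreover, with $\bar\beta=\max(1,\beta)$,*
$$d_U(h_U)=O_P(n^{-4/(4+\bar\beta)}\log n),\qquad \sup_x|\hat m(x;\hat h)-m(x)|=O_P(n^{-2/(5+\beta)}).$$

Since $4+\bar\beta<5+\beta$, a zero of any positive order costs a power of $n$ in the UISE. The maximal error, in contrast, has the minimax rate for estimating the single value $m(x_0)$ under normal errors and a bounded second derivative (Hall et al. 1997, Gaïffas 2005). No logarithmic factor appears, and the selector uses no knowledge of $x_0$, $\beta$, or $\sigma$.

The last theorem treats densities bounded away from zero. Put
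$$A(s)=\frac{V(s)}{2s},\qquad r(s)=\Big\{\frac{b_1A(s)}{a_1B(s)}\Big\}^{1/5}.$$

**Theorem 3.3.** *Under (2.1) and (B1)–(B5), suppose that $f_*>0$ and that $f$ has limits $f(0),f(1)\in(0,\infty]$ at the end points. Let $\lambda=\min\{f_*,f(0)/2,f(1)/2\}$. With probability one, every limit point $s$ of $\hat k/(2n\hat h)$ belongs to $(0,\lambda]$ and minimizes $BA^4$ on that interval. Along a subsequence with this limit point,*
$$\frac{\hat h}{h_U}\to r(s),\qquad \frac{d_U(\hat h)}{d_U(h_U)}\to\frac{r(s)^4+4/r(s)}{5}.$$

**Remark 3.1.** The results concern a fixed $m$, and no uniformity over a smoothness class is claimed. Also, $\delta_n$ may tend to zero arbitrarily slowly, but the literal range $k\le n/5$ is not covered.

**Remark 3.2.** Instead of setting an undefined fit to 0, one might discard every pair $(h,k)$ for which $\hat m_k$ is undefined somewhere. All the results remain true for this variant, even if $m$ and $m'$ have common zeros. The reason is given after Lemma 5.6.

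## 4. Numerical Results

This section evaluates the limits for the Epanechnikov kernel, for which $\mu(0)=1/5$ and $R(0)=3/5$. The numbers come from the formulas, not from simulation.

### 4.1 The uniform design

Here $\lambda=1/2$, $B(s)=25b_1\Delta(s)^2$, and $A(s)=\sigma^2\Gamma(s)$, where $\Gamma(s)=R(0)/s+R(s)$. Integration gives
$$\Delta(s)=\frac{2(1+s)(1+s+s^2)}{5(2+s)},\qquad \Gamma(s)=\frac{3(8+8s+3s^2+s^3)}{10s(1-s)(2+s)^2}.$$
We must minimize $g=\log\Delta+2\log\Gamma$, whose derivative is
$$g'(s)=\frac1{1+s}+\frac{1+2s}{1+s+s^2}+\frac{2(8+6s+3s^2)}{8+8s+3s^2+s^3}-\frac5{2+s}-\frac2s+\frac2{1-s}.$$
On $(0,1/2]$, the derivatives of the first four terms are at least $-1$, $-4$, $-2$, and $0$. Those of the last two sum to at least 16. Hence $g$ is strictly convex.

Since $g'(0.401)=-0.0109\ldots$ and $g'(0.402)=0.0070\ldots$, the unique minimizer $s_0$ lies in $(0.401,0.402)$. On that interval, $r=\{\Gamma/(15\Delta^2)\}^{1/5}$ lies between 1.049 and 1.051. Theorem 3.3 therefore gives the almost sure limits
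$$\lim\frac{\hat k}{2n\hat h}\approx0.40,\qquad \lim\frac{\hat h}{h_U}\approx1.05,\qquad \lim\frac{d_U(\hat h)}{d_U(h_U)}\approx1.005.$$
They are the same for every regression function and error law satisfying (B1) and (B3). Thus jointly minimized ICV is not asymptotically optimal even for the uniform design, although it misses by only half of one percent.

### 4.2 The central-hole design

The near optimality in Subsection 4.1 does not extend to all positive densities. Since $A(s)\ge\sigma^2R(0)/\lambda$ and $B(s)\le25b_1$, every limit in Theorem 3.3 satisfies
$$r(s)^5\ge\Big\{25\lambda\int_0^1f(x)^{-1}dx\Big\}^{-1}.$$
Take $f(x)=4(1-b)|x-1/2|+b$. For $0<b\le2/3$, we have $\lambda=b$ and
$$\int_0^1f(x)^{-1}dx=\frac{\log\{(2-b)/b\}}{2(1-b)}.$$
The limiting error ratios therefore tend to infinity as $b\downarrow0$, although each of these densities is Lipschitz continuous and positive.

For $b=0$, Theorem 3.2 and Corollary 3.1 give
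$$\hat h\sim\Big\{\frac{15\sigma^2}{n\int_0^1m''(x)^2dx}\Big\}^{1/6},\qquad \hat k\sim4n\hat h^2.$$
The UISE has exact order $n^{-2/3}$, against $O_P(n^{-4/5}\log n)$ for the best bandwidth. The maximal error is $O_P(n^{-1/3})$.

## 5. Proofs

Write $\tau=\tau_n$. The positive constants $c$ and $C$ may change from line to line, and may depend on the model and on parameters being held fixed. We use Whittle's (1960) inequality: for independent centered variables $\xi_i$ and $q\ge2$,
$$\Big\|\sum\xi_i\Big\|_q\le C_q\Big(\sum\|\xi_i\|_q^2\Big)^{1/2}.$$

The region (2.3) contains pairs for which the fits are nearly singular, so that their conditional variances can be very large (Seifert and Gasser 1996). We work conditionally on the design and control such pairs by truncation.

### 5.1 The design

There are $d\ge1$ and $\gamma>0$ such that, for intervals $J\subset I\subset[0,1]$,
$$c(|J|/|I|)^d\le P(J)/P(I)\le C(|J|/|I|)^\gamma. \tag{5.1}$$
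The left inequality follows by repeatedly doubling $J$. If $|J|\le|I|/2$, then $I\setminus J$ contains an interval of length at least $|I|/4$, so $P(J)\le(1-c4^{-d})P(I)$. Iterating this along nested intervals gives the right inequality.

For $t\le1$, the window $[x-t,x+t]\cap[0,1]$ has length between $t$ and $2t$. Hence, for $0<t'\le t\le1$ and $0<a\le1$,
$$c(t'/t)^d\le \frac{p(t')}{p(t)}\le C(t'/t)^\gamma,\qquad P(x,(1+a)t)\le(1+Ca^\gamma)P(x,t). \tag{5.2}$$
The function $p$ is continuous and nondecreasing, with $p(1)=1$ and $p(t)\le\int_0^1P(x,t)dx\le2t$. Thus
$$(2n)^{-1/5}\le\tau\le Cn^{-1/(4+d)}. \tag{5.3}$$

Let $\lambda^*=\limsup_{t\downarrow0}p(t)/(2t)$. Then
$$\lambda^*\le f_*,\qquad\lambda^*<1. \tag{5.4}$$
The first inequality follows from Lebesgue's differentiation theorem. It implies the second unless the design is uniform, in which case $\lambda^*=1/2$.

Let $N(I)$ count the design points in $I$, and put $N(x,t)=N([x-t,x+t])$. With probability one, for large $n$ and all intervals $I$,
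$$|N(I)-nP(I)|\le C[\{nP(I)\log n\}^{1/2}+\log n],\qquad \min_{i\ne l}|X_i-X_l|\ge n^{-4/\gamma}. \tag{5.5}$$
For the first assertion, apply Bernstein's inequality to the intervals whose end points are quantiles of orders $0,1/n,\dots,1$, and use monotonicity. For the second, use $\Pr(|X_1-X_2|\le t)\le Ct^\gamma$. The Borel–Cantelli lemma applies in both cases.

From now on, fix a design sequence satisfying (5.5). Expectations are taken over the errors, with $h$ and $k$ fixed. There are at most $n^2$ runs of consecutive design points. Whittle's inequality and the Borel–Cantelli lemma therefore show that, almost surely, for every $\zeta>0$ and large $n$,
$$\Big|\sum_{X_i\in I}\epsilon_i\Big|\le n^\zeta N(I)^{1/2}\quad\text{for all intervals }I. \tag{5.6}$$
Also, $N(x,\varphi_k(x))\in\{k,k+1\}$, so
$$nP(x,\varphi_k(x))\sim k\quad\text{uniformly in }x\text{ and }k\ge\log^3n. \tag{5.7}$$

### 5.2 The local fits

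The denominator in (2.2) equals $\sum_{i<l}K_iK_l(z_i-z_l)^2$. When it is positive, expanding the numerator gives Jacobi's classical representation of a least squares line,
$$F(x;t,j)=\frac{\sum_{i<l}K_iK_l(X_i-X_l)^2L_{il}(x)}{\sum_{i<l}K_iK_l(X_i-X_l)^2}, \tag{5.8}$$
where $L_{il}$ is the line through $(X_i,Y_i)$ and $(X_l,Y_l)$. In this case,
$$|EF-m(x)|\le\tfrac12\|m''\|_\infty t^2,\qquad \operatorname{Var}F\ge\frac{\sigma^2}{N(x,t)-j}. \tag{5.9}$$
The first bound follows from the error formula for linear interpolation. The second follows from $\sum w_i=1$ and the Cauchy–Schwarz inequality.

**Lemma 5.1.** *Fix $\eta\in(0,1)$ and write $n_x=nP(x,t)$. For large $n$, and all $x\in[0,1]$, $t\le1$, and $j$ with $n_x\ge\log^2n$ and $j\le(1-\eta)n_x$, the denominator of $F(x;t,j)$ is positive, and*
$$\sum w_i^2\le\frac C{n_x},\qquad \Big|\sum w_i\epsilon_i\Big|\le\frac C{n_x}\max_{I\subset[x-t,x+t]}\Big|\sum_{X_i\in I}\epsilon_i\Big|,$$
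*where the maximum is over intervals. In particular, (5.6) gives $|F-EF|\le Cn^\zeta n_x^{-1/2}$.*

*Proof.* By (5.5), the window contains at most $2n_x$ points, of which at least $0.9\eta n_x$ are retained. By (5.1) and (5.5), there is a fixed $a>0$ such that every subinterval of the window of length at most $at$ contains at most $0.1\eta n_x$ points.

Thus at least $0.7\eta n_x$ retained points have $|z_i|\le1-a$. For each of them, at least $0.5\eta n_x$ of the others satisfy $|z_i-z_l|\ge a$. The denominator is therefore at least $cn_x^2$, while $|S_1|+S_2\le Cn_x$.

It follows that, for retained points, $w_i$ is the value at $z_i$ of a function whose supremum norm and Lipschitz constant are at most $C/n_x$. This proves the first bound. The retained points in the window form at most two runs, and summation by parts on each run proves the second. $\square$

By (5.7), the lemma applies to $\hat Y_k$, with $n_x\sim k$, whenever $k\ge\log^3n$.

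Call $x\in(0,1)$ *regular* if the design distribution function has derivative $f(x)\in(0,\infty)$ at $x$, and $m(x)m''(x)\ne0$. Almost every $x$ is regular. Put
$$D(x)=\hat m_k(x;h)-\hat Y_k(x),\qquad Q(x)=E\{D(x)^2\},\qquad Q_0(x)=E[\{\hat m(x;h)-m(x)\}^2].$$

**Lemma 5.2.** *Let $x$ be regular. The following hold along any subsequence.*

(i) *If $t\to0$, $nt/\log^2n\to\infty$, and $j/\{2ntf(x)\}\to\theta\in[0,1)$, then*
$$t^{-2}\{EF-m(x)\}\to\tfrac12m''(x)\mu(\theta),\qquad ntf(x)\operatorname{Var}F\to\sigma^2R(\theta).$$

(ii) *Suppose that $h\to0$, $k\ge\log^3n$, and $k/\{2nhf(x)\}\to\theta<\infty$. If $\theta<1$, then*
$$h^{-2}ED(x)\to\tfrac12m''(x)\Delta(\theta),\qquad k\operatorname{Var}D(x)\to v(\theta).$$
*If $\theta\ge1$, then $kQ(x)\to\infty$.*

*Proof.* By (5.5), $N([x+at,x+bt])/\{ntf(x)\}\to b-a$ for $-1\le a<b\le1$. Hence the counting measure of the retained $z_i\in[-1,1]$, divided by $ntf(x)$, converges weakly to Lebesgue measure on $\{\theta\le|u|\le1\}$. Odd moments vanish in the limit, and (2.2) gives
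$$\sum w_iz_i^2\to\mu(\theta),\qquad ntf(x)\sum w_i^2\to R(\theta),\qquad\sum|w_i|=O(1).$$
Since $\sum w_i=1$ and $\sum w_iz_i=0$, Taylor's theorem proves (i).

In (ii), (5.7) gives $\varphi_k(x)\to0$ and then $\varphi_k(x)\sim k/\{2nf(x)\}$. The two fits put nonzero weight on disjoint sets of observations, so their variances add. If $\theta<1$, apply (i) with $(t,j)=(h,k)$ and with $(t,j)=(\varphi_k(x),0)$.

If $\theta\ge1$, then $N(x,h)-k\le o(k)$. Along those $n$ for which the denominator of $\hat m_k$ is positive, (5.9) gives $k\operatorname{Var}D(x)\to\infty$. Along the others, $ED(x)\to-m(x)\neq0$. $\square$

### 5.3 The integrated criteria

**Lemma 5.3.** *Almost surely, the following hold for all fixed $L>1$ and $\eta\in(0,1)$.*

(i) *Uniformly in $0<h\le1$ and $3\le k\le n^{9/10}$,*
$$ICV(h,k)\ge\int_0^1\min(Q,L\tau^4)\,dx-o(\tau^4),\qquad d_U(h)\ge\int_0^1\min(Q_0,L\tau^4)\,dx-o(\tau^4).$$

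(ii) *Uniformly in $\tau/L\le h\le L\tau$, we have $\sup_xQ_0\le C\tau^4$ and $d_U(h)=\int Q_0+o(\tau^4)$. If also $\tau^{-4}/L\le k\le(1-\eta)np(h)$, then uniformly $\sup_xQ\le C\tau^4$ and $ICV(h,k)=\int Q+o(\tau^4)$.*

*Proof.* It suffices to treat integer $L$ and rational $\eta$. We give the argument for $ICV$. For $d_U$, replace $\hat m_k$ by $\hat m$ and $\hat Y_k$ by $m$ throughout.

*Step 1: reduction to a grid.* By (5.5) and (5.8), every weight of every fit is at most $n^{4/\gamma}$ in absolute value. By (5.6), $\max|Y_i|\le n$ eventually. Take integers $e_2>e_1>0$, and round $h$ up to a multiple $h'$ of $n^{-e_2}$. Discard those $x$ for which $\big||x-X_i|-h\big|\le2n^{-e_1}$ for some $i$. They form a set of measure at most $8n^{1-e_1}$.

For every other $x$, the two windows contain the same design points. If they contain any, then $h>2n^{-e_1}$. Each positive $K_i$ is then at least $cn^{-\nu e_1}$, and it changes by at most $Cn^{e_1-e_2}$. By (5.8), the weights change by $O(n^{4/\gamma+(1+\nu)e_1-e_2})$.

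Choose first $e_1$ and then $e_2$ large. All integrals in the lemma then change by $O(n^{-1})=o(\tau^4)$. So only polynomially many pairs $(h,k)$ need be considered.

*Step 2: concentration.* Put $\ell=n^{-1/(40d)}$. By (5.2) and (5.3),
$$\tau=o(\ell),\qquad np(\ell)\ge cn^{39/40}.$$
Suppose that a process $W(x)$ depends only on the errors with $|X_i-x|\le\ell$, and that $\sup_x\|W(x)\|_q\le C_q$ for every $q$. Cut $[0,1]$ into consecutive intervals of length $3\ell$, the last possibly shorter. The integrals of $W$ over the even-numbered intervals are independent, and so are those over the odd-numbered ones. The inequalities of Minkowski and Whittle give
$$\Big\|\int_0^1(W-EW)dx\Big\|_q\le C_q'\ell^{1/2}.$$
Taking $q$ large, we conclude that $\int(W-EW)\to0$ almost surely, uniformly over polynomially many such processes.

Any variable $Z$ which is a constant plus a linear combination of the errors satisfies, again by Whittle's inequality,
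$$\|Z\|_q\le C_q\|Z\|_2. \tag{5.10}$$

*Step 3: proof of (ii).* Here $\varphi_k(x)\le h\le\ell$ for every $x$ and large $n$. Lemma 5.1 and (5.9) give $Q\le C\tau^4$. By (5.10), Step 2 applies to $W=D^2/\tau^4$.

*Step 4: proof of (i).* Since $k\le n^{9/10}$, we have $\varphi_k\le\ell$ everywhere. If $h\le\ell$, put $D^\circ=D$. If $h>\ell$, put $D^\circ=E\hat m_k-\hat Y_k$. In the latter case, Lemma 5.1 with $\zeta=1/40$ and (5.3) give, uniformly,
$$|D-D^\circ|\le Cn^{-37/80}=o(\tau^2),\qquad 0\le Q-E\{(D^\circ)^2\}\le Cn^{-39/40}=o(\tau^4).$$
For a fixed integer $T$, let $Z=D^\circ/\tau^2$ and $W=\min(Z^2,T)$. Step 2 applies to $W$. Since $z\mapsto\min(z^2,T)$ is Lipschitz continuous,
$$\tau^{-4}ICV(h,k)\ge\int_0^1EW\,dx-o(1).$$

Put $y=\min(EZ^2,L)$. Multiply $Z$ by a constant in $[0,1]$ to obtain $Z_1$ with $EZ_1^2=y$. By (5.10),
$$EW\ge E\min(Z_1^2,T)\ge EZ_1^2-EZ_1^4/T\ge y-CL^2/T.$$
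Let $n\to\infty$ and then $T\to\infty$. $\square$

We now fix an outcome for which (5.6) and Lemma 5.3 hold. The next three lemmas are then statements about arbitrary sequences $(h,k)$, so they apply also to $(\hat h,\hat k)$.

**Lemma 5.4.** *Suppose that, along a subsequence, $h/\tau\to u\in(0,\infty)$, $k\tau^4\to\kappa\in(0,\infty)$, and $k/(2nh)\to s<\infty$. Then*
$$\liminf\tau^{-4}ICV(h,k)\ge B(s)u^4+V(s)/\kappa.$$
*If also $k\le(1-\eta)np(h)$ for a fixed $\eta>0$, then $\tau^{-4}ICV(h,k)$ converges to the right side.*

*Proof.* By Lemma 5.2, at every regular $x$,
$$\tau^{-4}Q(x)\to\tfrac14m''(x)^2\Delta\{s/f(x)\}^2u^4+v\{s/f(x)\}/\kappa.$$
By (5.3), $k=O(n^{4/5})$. For the first assertion, use Lemma 5.3(i) and bounded convergence, and let $L\to\infty$. For the second, use Lemma 5.3(ii) and bounded convergence. $\square$

**Lemma 5.5.** *Suppose that, along a subsequence, $h\to0$, $h/\tau\to u\in[0,\infty]$, and $p(\tau)/\tau\to\alpha$. If $0<u<\infty$, then*
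$$\tau^{-4}d_U(h)\to b_1u^4+\alpha a_1/u,$$
*where the last term is read as 0 if $\alpha=0$. If $u=\infty$, or if $u=0<\alpha$, then $\tau^{-4}d_U(h)\to\infty$.*

*Proof.* Let $x$ be regular. If $0<u<\infty$, then $\tau^{-4}/(nh)=p(\tau)/h\to\alpha/u$, and Lemma 5.2(i) gives
$$\tau^{-4}Q_0(x)\to\tfrac14m''(x)^2\mu(0)^2u^4+\frac{\alpha\sigma^2R(0)}{uf(x)}.$$
Apply Lemma 5.3(ii) and bounded convergence.

If $u=\infty$, the bias in Lemma 5.2(i) gives $\tau^{-4}Q_0(x)\to\infty$. If $u=0<\alpha$, then (5.5) gives $\tau^4N(x,h)\to0$. Since $Q_0(x)\ge\min\{m(x)^2,\sigma^2/N(x,h)\}$, we again have $\tau^{-4}Q_0(x)\to\infty$. In both cases, apply Lemma 5.3(i). $\square$

The next lemma shows that emptying the sparsest window costs much more than $\tau^4$.

**Lemma 5.6.** *Fix $\eta\in(0,1)$ and $c_0>0$. For large $n$, we have $ICV(h,k)\ge c\tau^3$ whenever*
$$c_0\tau^{-4}\le k\le n\delta_n,\qquad k\ge(1+\eta)np(h).$$

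*Proof.* Choose $t\ge h$ with $(1+\eta)np(t)=k$. Since $c_0p(\tau)/2\le p(t)\le\delta_n$, (5.2) shows that $t\ge c\tau$ and that $t\to0$ uniformly.

Choose $x_*$ with $P(x_*,t)=p(t)$. By (5.2), there is a fixed $a>0$ such that
$$P(x_*,(1+a)t)\le(1+\eta/2)p(t).$$
Let $I=[x_*-at,x_*+at]\cap[0,1]$. For $x\in I$ and large $n$, (5.5) gives
$$N(x,h)\le N(x_*,(1+a)t)\le k.$$
Thus $\hat m_k=0$ on $I$.

By (5.2), $p(Ct)\ge4p(t)\ge2k/n$ for a suitable $C$, so $\varphi_k\le Ct$ everywhere. Take $\zeta<1/(4+d)$. Lemma 5.1, (5.9), and (5.3) give
$$\sup_x|\hat Y_k(x)-m(x)|\le Ct^2+Cn^\zeta\tau^2=o(t).$$

Let $y$ be the midpoint of $I$. Uniformly on $I$, we have $\hat Y_k(x)=m(y)+m'(y)(x-y)+o(t)$. By (B1), $m^2+m'^2$ is bounded away from zero, so
$$\int_I\{m(y)+m'(y)(x-y)\}^2dx=m(y)^2|I|+m'(y)^2|I|^3/12\ge ct^3.$$
The remainder has squared $L^2(I)$ norm $o(t^3)$. Hence $ICV(h,k)\ge\int_I\hat Y_k^2\,dx\ge ct^3\ge c\tau^3$. $\square$

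This is the only use of the condition on common zeros, since $m''\ne0$ almost everywhere already implies $m\ne0$ almost everywhere. For the variant in Remark 3.2, every admissible pair has $k<\min_xN(x,h)$. By (5.5), this gives $k\le\{1+o(1)\}np(h)$ when $k\ge c_0\tau^{-4}$, which is all that Lemma 5.6 is needed for. The comparison pairs used below remain admissible by Lemma 5.1.

### 5.4 The main results

**Proof of Theorem 3.1.** The pair $(\tau,\lfloor\tau^{-4}/2\rfloor)$ eventually satisfies (2.3), because $\tau^{-4}=np(\tau)\le2n\tau$. Lemma 5.3(ii) therefore gives a constant $C_0>1$ such that, for large $n$,
$$ICV(\hat h,\hat k)\le C_0\tau^4. \tag{5.11}$$

For $k\ge3$ and almost every $x$, the fit $\hat Y_k(x)$ has a positive denominator, and (5.9) gives $Q(x)\ge\sigma^2/k$. If $\hat k\le\sigma^2\tau^{-4}/(2C_0)$ infinitely often, Lemma 5.3(i) with $L=2C_0$ would contradict (5.11). Hence $\hat k\ge c\tau^{-4}$. Lemma 5.6 and (5.11) now yield
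$$\hat k\le\{1+o(1)\}np(\hat h). \tag{5.12}$$
In particular, $p(\hat h)\ge cp(\tau)$, so $\hat h\ge c\tau$ by (5.2).

Suppose that $\hat h/\tau\to\infty$ along a subsequence. By (5.12), (5.4), and $\hat h\to0$, we may assume that $\hat k/(2n\hat h)\to s<1$. The set $G$ of regular points with $f(x)\ge1$ has positive measure, and $s/f(x)<1$ on it. Lemma 5.2(ii) gives $|ED(x)|/\tau^2\to\infty$ for $x\in G$, where the function $ED$ is evaluated at $(\hat h,\hat k)$. Passing to a further subsequence, we have two cases.

- If $\hat k\le n^{9/10}$, then Lemma 5.3(i), with $L$ large, contradicts (5.11).
- If $\hat k>n^{9/10}$, then Lemma 5.1 eventually applies to both fits at each $x\in G$. With $\zeta=1/40$, it gives $D(x)-ED(x)=O(n^{-17/40})=o(\tau^2)$. Fatou's lemma then contradicts (5.11).

Thus $\hat h=O(\tau)$. By (5.12) and (5.2), $\hat k=O(\tau^{-4})$. This proves (i).

The first assertion of (ii) follows from (i), Lemma 5.3(ii), and Lemma 5.5 applied along subsequences. The second follows from (5.9) and Lemma 5.1, since $nP(x,\hat h)\ge c\tau^{-4}$ for all $x$.

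If $f_*>0$, then $p(\tau)/\tau\ge f_*$, and Lemma 5.5 gives $d_U(h_U)\ge c\tau^4$. If $f_*=0$, then $p(\tau)/\tau\to0$ by (5.4). Lemma 5.5 then gives $\tau^{-4}d_U(u\tau)\to b_1u^4$ for every $u>0$, so $d_U(h_U)=o(\tau^4)$. This proves (iii). $\square$

**Proof of Theorem 3.2.** We have $M_n(\tau)\asymp\tau^4$. By (5.2), $M_n(h)/\tau^4\to\infty$ if $h/\tau$ tends to 0 or to $\infty$. Hence a minimizer $h^\circ$ of $M_n$ satisfies $h^\circ\asymp\tau$ and $M_n(h^\circ)\asymp\tau^4$.

Fix $\eta\in(0,1)$. The pair $(h^\circ,\lfloor(1-\eta)np(h^\circ)\rfloor)$ eventually satisfies (2.3). Since $\lambda^*=0$, the ratio $k/(2nh)$ tends to zero both for this pair and for $(\hat h,\hat k)$. Apply Lemma 5.4 along subsequences, noting that $B(0)=b_1$ and $V(0)=2\sigma^2R(0)$. This gives
$$b_1\hat h^4+V(0)/\hat k-o(\tau^4)\le ICV(\hat h,\hat k)\le\frac{M_n(h^\circ)}{1-\eta}+o(\tau^4).$$
As $\eta$ is arbitrary,
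$$\{M_n(\hat h)-M_n(h^\circ)\}+V(0)\Big\{\frac1{\hat k}-\frac1{np(\hat h)}\Big\}\le o(\tau^4).$$
The first term is nonnegative, and the second is at least $-o(\tau^4)$ by (5.12). Both are therefore $o(\tau^4)$, which proves the first two limits. The third is Lemma 5.5 with $\alpha=0$. $\square$

**Proof of Corollary 3.1.** Uniformly in $x\in[0,1]$ and $0<t\le1$,
$$P(x,t)\asymp t(|x-x_0|+t)^\beta. \tag{5.13}$$
Hence the center of the sparsest window is within $O(t)$ of $x_0$. Among intervals of length $2t$, the integral of $|x-x_0|^\beta$ is least for the one centered at $x_0$. It follows that
$$p(t)\sim\frac{2a_0t^{1+\beta}}{1+\beta},\qquad\tau\asymp n^{-1/(5+\beta)}.$$
By Theorems 3.1 and 3.2, $n^{1/(5+\beta)}\hat h$ converges to the unique minimizer of
$$u\mapsto b_1u^4+\frac{(1+\beta)\sigma^2R(0)}{a_0u^{1+\beta}}.$$
This gives the two almost sure assertions.

Next take $h=n^{-1/(4+\bar\beta)}$. Eventually $h\le\delta_n$ and $np(h)\ge\log^2n$. By Lemma 5.1, (5.9), and (5.13),
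$$Ed_U(h)\le Ch^4+\frac C{nh}\int_0^1(|x-x_0|+h)^{-\beta}dx\le Cn^{-4/(4+\bar\beta)}\log n.$$
Markov's inequality gives the bound for $d_U(h_U)$.

Finally, fix $L>1$, and cover $[0,1]$ by the nonempty intervals
$$J_j=[x_0+j\tau,x_0+(j+1)\tau]\cap[0,1],\qquad j\in\mathbb Z.$$
Put $N_j=\tau^{-4}(1+|j|)^\beta$. For $x\in J_j$ and $\tau/L\le h\le L\tau$, (5.13) gives $nP(x,h)\asymp N_j$. The $L\tau$-neighborhood of $J_j$ contains $O(N_j)$ design points. Order their errors by the values of $X_i$. Lemma 5.1, Doob's maximal inequality, and Whittle's inequality then give
$$E\sup_{x\in J_j,\ \tau/L\le h\le L\tau}|\hat m(x;h)-E\hat m(x;h)|^q\le CN_j^{-q/2}=C\tau^{2q}(1+|j|)^{-\beta q/2}.$$
For $q>\max(2,2/\beta)$, the sum over $j$ is $O(\tau^{2q})$. The bias is $O(\tau^2)$ by (5.9). By Theorem 3.1, the limit superior of the probability that $\hat h\notin[\tau/L,L\tau]$ tends to zero as $L\to\infty$. Hence the maximal error is $O_P(\tau^2)$.

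Both probability bounds hold conditionally on almost every design sequence. They therefore hold unconditionally, by bounded convergence. $\square$

**Proof of Theorem 3.3.** A window inside $[0,1]$ has probability at least $2tf_*$, and any other window contains $[0,t]$ or $[1-t,1]$. Together with (5.4) and the choices $x=0,1$, this shows that $p(t)/(2t)\to\lambda$. Thus $n\tau^5\to1/(2\lambda)$.

By Theorem 3.1(i), every subsequence has a further subsequence along which
$$n^{1/5}\hat h\to u\in(0,\infty),\qquad \hat k/(2n\hat h)\to s\in(0,\lambda].$$
Lemma 5.4 gives
$$\liminf n^{4/5}ICV(\hat h,\hat k)\ge\Phi(u,s):=B(s)u^4+A(s)/u.$$
For $u'>0$ and $0<s'<\lambda$, the pair $h=u'n^{-1/5}$, $k=\lfloor2nhs'\rfloor$ eventually satisfies (2.3) and the extra condition of Lemma 5.4. Hence $\Phi(u,s)\le\Phi(u',s')<\infty$.

The inequality $\Phi(u,s)\le\Phi(u',s')$ extends to $s'=\lambda$. This is trivial if $V(\lambda)=\infty$. Otherwise, (B4) gives $v(\theta)\asymp(1-\theta)^{-1}$ on $[0,1)$, so dominated convergence shows that $V$ and $B$ are left continuous at $\lambda$.

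Thus $(u,s)$ minimizes $\Phi$ on $(0,\infty)\times(0,\lambda]$. Minimizing first in $u$ shows that $u^5=A(s)/\{4B(s)\}$ and that $s$ minimizes $BA^4$.

By Lemma 5.5, if $h\le\delta_n$ and $n^{1/5}h\to u'\in[0,\infty]$, then $n^{4/5}d_U(h)\to b_1u'^4+a_1/u'$. Consequently
$$n^{1/5}h_U\to u_0=\{a_1/(4b_1)\}^{1/5}.$$
We obtain $\hat h/h_U\to u/u_0=r(s)$, and
$$\frac{d_U(\hat h)}{d_U(h_U)}\to\frac{b_1u^4+a_1/u}{5b_1u_0^4}=\frac{r(s)^4+4/r(s)}5.\qquad\square$$
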